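# Nearly Unbiased Meta-Learning from Constrained Experts: Minimax Rates for Low-Rank Tasks with Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many demonstrations of a new task a learner needs, after seeing $m$ other tasks, to attain the expert's reward and meet the expert's constraints. The dynamics are finite and known, the rewards and costs are arbitrary bounded functions, and performance is averaged over the $n$ new demonstrations. Suppose that the experts' state-action distributions span an unknown space of dimension at most $k$, where $k\ge2$, and that those of the training tasks are given exactly. We prove that the minimax reward loss and constraint violation is $\Theta(\min\{1,k/n+k/m\})$. The rate has no square root, does not depend on the discount factor or the number of states, and holds for stochastic experts that are far from each other. Our adaptation algorithm solves $O(\log n)$ semidefinite and linear programs of polynomial size. On an arbitrary new task at distance $\Delta$ from a $k$-dimensional meta-prior, its error is $\tilde O(k/n+\sqrt k\,\Delta)$. This yields an oracle inequality for every task distribution with finite training data.

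## 1 Introduction

Inverse constrained reinforcement learning (ICRL) learns from an expert who maximizes an unknown reward subject to a budget on an unknown expected cost. Demonstrations are expensive, so Liu & Zhu (2024) propose meta ICRL, which learns meta-priors on training tasks and adapts them to a new task from few demonstrations. For linear models, their Theorem 4 bounds the reward and cost errors of the adapted policy by an optimization error plus the average distance from the new task to the training tasks.

That bound does not say how many demonstrations or tasks suffice. It stays of constant order when the tasks are diverse. It also contains no sample size, because its proof (their equation (38)) replaces the sample-based adaptation by the population one inside an expectation. In effect, few-shot adaptation is treated as unbiased. We ask how close to unbiased it can be made. Constraints make this the central question: the worst expected reward loss or constraint violation *equals* the bias of the learned state-action distribution (Proposition 1).

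**Related works**. Meta inverse reinforcement learning (Xu et al., 2019) learns a reward initialization. Representation learning for imitation (Arora et al., 2020) has errors of order $n^{-1/2}$. Kim et al. (2023) and Lindner et al. (2024) learn constraints shared by all tasks, whereas here every task has its own.

For a single task, behavior cloning from a class $\Pi$ has value error of order $\sqrt{\log|\Pi|/n}$ for stochastic experts (Foster et al., 2024). Rates of order $1/n$ are known for optimal unconstrained demonstrators in contextual bandits (Joshi et al., 2025), for the Kullback–Leibler error (Schlaginhaufen & Kamgarpour, 2026), and for regularized objectives (Zhou et al., 2026). These guarantees do not give that rate for the violation of an active budget.

Two results are closest to ours. Rajaraman et al. (2020) obtain expected error $\tilde O(1/n)$ for stochastic experts, with a factor that grows with the number of states and the horizon. Minimum distance estimation (Yatracos, 1985) can exploit a $k$-dimensional meta-prior at distance $\Delta$, and has error $O(\Delta+\sqrt{k/n})$. To our knowledge, no earlier result obtains the rate $1/n$ for stochastic experts from a structure learned on other tasks.

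**Contribution statement**. All results concern finite known dynamics and errors averaged over the new demonstrations.

First, we give an adaptation algorithm with error $\tilde O(k/n+\sqrt k\,\Delta)$ for every expert and for all bounded rewards and costs at once (Theorem 2).

Second, we prove that the minimax rate for rank-$k$ task distributions with exact training data is $\Theta(\min\{1,k/n+k/m\})$. We also prove an oracle inequality for arbitrary task distributions with finite data (Theorems 3 and 5).

Third, we treat the constrained soft Bellman policies of Liu & Zhu (2024) when the reward minus cost is bounded and linear in $d$ *unknown* features. Given the training policies, the error is $\tilde O(d^{3/2}/n+d/m)$ for a fixed discount factor (Theorem 4).

## 2 Problem formulation

This section defines the error on one task and then the meta-learning problem.

### 2.1 Single task: matching reward and constraints

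All tasks share finite sets $\mathcal S,\mathcal A$, a discount factor $\gamma\in[0,1)$, an initial distribution $P_0$, and transitions $P$. These are known to the learner. Let $\mathcal Z=\mathcal S\times\mathcal A$ and $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

A policy $\pi$ may be stochastic and history dependent. Its state-action distribution is $\mu^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\mathbb P^\pi(s_t=s,a_t=a)$. These distributions form the polytope

$$\mathcal M=\Big\{\mu\ge0:\ \sum_a\mu(s,a)=(1-\gamma)P_0(s)+\gamma\sum_{s',a'}P(s|s',a')\mu(s',a')\ \ \forall s\Big\},$$

and each $\mu\in\mathcal M$ is realized by the policy $\pi(a|s)\propto\mu(s,a)$ (Altman, 1999). We use normalized returns $J_f(\pi)=\langle f,\mu^\pi\rangle$.

A task consists of a reward and a cost $r,c:\mathcal Z\to[-1,1]$, a budget $b$, and an expert $\pi$ with $J_c(\pi)\le b$. The learner sees $n$ independent trajectories of $\pi$ and outputs a policy $\hat\pi$. Define

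$$\mathrm{Gap}\triangleq\big\|E[\mu^{\hat\pi}]-\mu^\pi\big\|_1\le2,$$

where the expectation is over these trajectories and the randomness of the adaptation.

**Proposition 1.** *For every task,*

$$\max\{J_r(\pi)-E[J_r(\hat\pi)],\ E[J_c(\hat\pi)]-b\}\le\mathrm{Gap}.$$

*For every expert and learner, equality holds for some $(r,c,b)$ under which $\pi$ is an optimal feasible policy.*

**Remark on the error criterion**. The gap averages over the demonstrations before comparing with the expert, as in Rajaraman et al. (2020). Liu & Zhu (2024) place the absolute value inside the expectation. That realized error cannot decay faster than $n^{-1/2}$ in general (Proposition 2), and Theorem 2 bounds it as well. For a hard constraint ($c\ge0$, $b=0$), the two criteria for the cost coincide.

### 2.2 Multiple tasks: subspaces as meta-priors

The $m$ training tasks and the new task are drawn independently from an unknown distribution. For training task $i$, the learner receives a probability vector $x_i$. With *exact* data, $x_i=\mu^{\pi_i}$.

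With $D$ demonstrations, we stop each at an independent time $\tau$ with $\mathbb P(\tau\ge t)=\gamma^t$, and $x_i$ is the empirical distribution of $(s_\tau,a_\tau)$. This pair has law $\mu^{\pi_i}$, so $E\|x_i-\mu^{\pi_i}\|_1\le\sqrt{|\mathcal Z|/D}$.

The generalization error is $E[\mathrm{Gap}]$, where the outer expectation is over meta-training and the new task. Our meta-prior is a linear subspace $L\subseteq\mathbb R^{\mathcal Z}$. Let $\mathrm{dist}(x,L)=\min_{\ell\in L}\|x-\ell\|_1$, and define the width of the task distribution by

$$w_k\triangleq\inf_{\dim L\le k}E[\mathrm{dist}(\mu^\pi,L)].$$

The distribution has *rank at most $k$* if $\mu^\pi$ lies almost surely in a fixed subspace of dimension at most $k$.

## 3 The proposed algorithm

Meta-training chooses $L$, and adaptation combines $L$ with the new demonstrations. With exact low-rank data, we take $L=\mathrm{span}\{x_1,\dots,x_m\}$. Otherwise we use Algorithm 1, which is a version of the column selection scheme of Chierichetti et al. (2017).

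---

**Algorithm 1** Meta-training

**Input**: $x_1,\dots,x_m$ with $m\ge2$, target rank $k$

1. Set $U=\{1,\dots,m\}$ and $I=\emptyset$.
2. While $U\ne\emptyset$:
   - Draw $\lceil14\log m\rceil$ batches, each of $8k$ independent uniform indices from $U$.
   - Score each batch by the $\lceil|U|/8\rceil$-th smallest distance from the vectors $x_i$, $i\in U$, to its span.
   - Add the batch of least score to $I$. Delete from $U$ the $\lceil|U|/8\rceil$ indices nearest to its span.

**Output**: $L=\mathrm{span}\{x_i:i\in I\}$

---

### 3.1 Challenges of nearly unbiased adaptation

(i) An unbiased estimate of $\mu^\pi$ usually lies outside $\mathcal M$. Rounding it to a policy can create a bias of order $n^{-1/2}$.

(ii) To avoid this, the noise must be small in every direction in which $\mu^\pi$ is near the boundary of $\mathcal M$. These directions depend on the unknown expert.

(iii) The new expert need not lie in $L$, and an estimator tuned only for noise may greatly amplify the residual.

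### 3.2 Main idea to solve the challenges

**Solution to challenge (i)**. Let $\mathcal Y=\mathbb R^{\mathcal Z}\times\mathbb R^{\mathcal S}\times\mathbb R$. For $y=(f,V,R)\in\mathcal Y$, let $\Pi y=f$ and define the Bellman slack

$$A_y(s,a)=V(s)-(1-\gamma)f(s,a)-\gamma PV(s,a).$$

Let $\Phi$ be the finite set of linear forms $R\pm f(s,a)$, $R\pm V(s)$, and $A_y(s,a)$. Let $K$ be the cone on which all of them are nonnegative. For $\mu\in\mathcal M$, the flow equations give

$$g_\mu(y)\triangleq\langle V,P_0\rangle-\langle f,\mu\rangle=\frac{\langle A_y,\mu\rangle}{1-\gamma},$$

which is nonnegative on $K$. For a demonstration $\zeta$ stopped at $\tau$, define

$$G_y(\zeta)=\sum_{t=0}^{\tau}A_y(s_t,a_t),\qquad X_\zeta(y)=\langle V,P_0\rangle-G_y(\zeta).$$

Then $E[G_y]=g_{\mu^\pi}(y)$, so

$$E[X_\zeta(y)]=\langle f,\mu^\pi\rangle\quad\text{for every }y\in\mathcal Y.\tag{1}$$

Thus $V$ is a control variate, as in doubly robust evaluation (Jiang & Li, 2016). For $y\in K$, the variance is small whenever $g_{\mu^\pi}(y)$ is small.

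**Solution to challenge (ii)**. We identify quadratic forms on $\mathcal Y$ with symmetric matrices, and linear forms with vectors. Let $\mathcal C$ be the cone of nonnegative combinations of the products $\phi\phi'$ with $\phi,\phi'\in\Phi$. Such products are the certificates of Lovász & Schrijver (1991).

Given a pilot estimate $\tilde\mu\in\mathcal M$ and $\eta\in(0,1]$, let

$$W(y)=R\,\big(g_{\tilde\mu}(y)+\eta R\big).$$

For a budget $\kappa$ specified below, we seek a linear map $T:\mathbb R^{\mathcal Z}\to\mathcal Y$ and symmetric matrices $Y,Q$ such that, with $T_1=\Pi T$,

$$T_1^\top\ell=\ell\quad\forall\ell\in L,\tag{2}$$

$$\begin{pmatrix}Y&T\Pi\\(T\Pi)^\top&Q\end{pmatrix}\succeq0,\qquad W-Q\in\mathcal C,\tag{3}$$

$$\phi^\top Y\phi'\ge0\quad\forall\phi,\phi'\in\Phi,\qquad \mathrm{tr}(WY)\le\kappa.\tag{4}$$

We estimate $\langle f,\mu^\pi\rangle$ by averaging $X_\zeta(Tf)$. Condition (2) makes this unbiased when $\mu^\pi\in L$. Conditions (3) and (4) control the noise for every expert compatible with the pilot.

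**Solution to challenge (iii)**. We also require

$$\|T_1\|_{\infty\to\infty}=\max_z\sum_{z'}|T_1(z,z')|\le\sqrt\kappa.\tag{5}$$

Let $k=\dim L\ge1$ and $\kappa=8kB$. The *robust mode* imposes (2)–(5) with $B=\lfloor\log_2n\rfloor+5$. The *exact mode* imposes (2)–(4) with $B=1$. Each is a semidefinite feasibility problem of size polynomial in $|\mathcal Z|$.

---

**Algorithm 2** Adaptation

**Input**: subspace $L$, $n$ demonstrations, mode

1. Choose any $\mu_0\in\mathcal M$. Let $J\ge0$ be the largest integer with $512\kappa(2^J-1)\le n$.
2. For $j=0,\dots,J-1$:
   - Find $(T,Y,Q)$ for $\tilde\mu=\mu_j$ and $\eta=2^{-j}$.
   - Take $n_j=512\kappa2^j$ fresh demonstrations. Define $\nu_j\in\mathbb R^{\mathcal Z}$ by $\langle f,\nu_j\rangle=\frac1{n_j}\sum_\zeta X_\zeta(Tf)$ for all $f$.
   - Let $\mu_{j+1}$ be a point of $\mathcal M$ nearest to $\nu_j$ in $\ell_1$.

**Output**: a policy $\hat\pi$ that realizes $\mu_J$

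---

## 4 Theoretical analysis

We first show that the algorithms converge and then bound the error on new tasks. Write $\mu=\mu^\pi$ for the new expert and $\Delta=\mathrm{dist}(\mu,L)$. All proofs are in the appendix.

### 4.1 Convergence guarantee

The first lemma certifies the variance independently of the discount factor.

**Lemma 1.** *For every expert, the quadratic form $y\mapsto4Rg_\mu(y)-E[G_y^2]$ belongs to $\mathcal C$.*

The second lemma is the main step. It shows that low noise and robustness are compatible, at the price of a logarithm.

**Lemma 2.** *In either mode, the program in every iteration of Algorithm 2 is feasible.*

We measure progress by an error that is strict near the boundary of $\mathcal M$ and lenient elsewhere. Let

$$h(f)=\max_{\mu'\in\mathcal M}\langle f,\mu'\rangle,\qquad g_\mu(f)=h(f)-\langle f,\mu\rangle,$$

$$e(\nu)\triangleq\max_{\|f\|_\infty\le1}\Big(|\langle f,\nu-\mu\rangle|-\tfrac12g_\mu(f)\Big)\ge0.$$

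**Theorem 1** (Convergence of Algorithm 2). *Use the robust mode, or use the exact mode and suppose $\Delta=0$. Then $E[e(\mu_j)]\le2^{1-j}+6\sqrt\kappa\,\Delta$ for $0\le j\le J$.*

Approximation ratios of the next kind are known for column selection (Mahankali & Woodruff, 2021; Woodruff & Yasuda, 2023). We include a short proof for our version.

**Lemma 3.** *Algorithm 1 returns $|I|\le8k(1+8\log m)$. With probability at least $1-1/m$,*

$$\sum_i\mathrm{dist}(x_i,L)\le8\sqrt k\min_{\dim L^*\le k}\sum_i\mathrm{dist}(x_i,L^*).$$

### 4.2 Generalization analysis

**Theorem 2** (Arbitrary new task). *Under the conditions of Theorem 1, let $\varepsilon=1024\kappa/n+6\sqrt\kappa\,\Delta$. For every expert,*

$$\mathrm{Gap}\le\varepsilon,\qquad E\|\mu^{\hat\pi}-\mu\|_1\le\varepsilon+\sqrt\varepsilon.$$

*In particular, the gap is $O(k/n)$ in the exact mode with $\Delta=0$. For $n\ge2$, it is $O\big(k\log n/n+\sqrt{k\log n}\,\Delta\big)$ in the robust mode.*

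The algorithm does not need to know $\Delta$. If $L$ contains the mean training distribution, then $\Delta$ is at most each of the two distances in the bound of Liu & Zhu (2024), and it can vanish while both are of constant order. Up to logarithms, the gap improves on minimum distance estimation when $k\ll n$ and $\Delta\ll n^{-1/2}$.

**Theorem 3** (Random new task).

*(i) Suppose the task distribution has rank at most $k$ and the training data are exact. The exact mode with $L=\mathrm{span}\{x_1,\dots,x_m\}$ satisfies*

$$E[\mathrm{Gap}]\le\frac{8192k}{n}+\frac{2k}{m+1}.$$

*(ii) For every task distribution, every $k\ge1$, and $m,n\ge2$, Algorithm 1 followed by the robust mode satisfies*

$$E[\mathrm{Gap}]\le C\left[\frac{k\log m\log n}{n}+\frac{k\log^2m}{m}+k\sqrt{\log m\log n}\,\Big(w_k+\sqrt{|\mathcal Z|/D}\Big)\right].$$

*Here $C$ is an absolute constant, and the term containing $D$ is absent for exact data.*

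Part (ii) covers nonlinear families. Suppose $\mu^\pi$ is a function of a latent parameter in $[0,1]^d$, with continuous order-$p$ partial derivatives bounded in $\ell_1$. Taylor expansion on a grid gives $w_k=O(k^{-p/d})$. Taking $k=\lceil n^{d/p}\rceil$, $m=n$, and $D=|\mathcal Z|n^2$ gives error $O(n^{-1+d/p}\log^2n)$. The constant depends only on $d$, $p$, and the derivative bound.

The policies used by Liu & Zhu (2024) allow a stronger conclusion. For a reward minus cost $u\in\mathbb R^{\mathcal Z}$, the constrained soft Bellman policy is

$$\pi_u(a|s)=\exp\big(u(s,a)+\gamma PV(s,a)-V(s)\big),$$

where $V$ is the unique function that normalizes it.

**Theorem 4** (Unknown features). *Suppose every expert is $\pi_u$, where $u$ lies in a fixed unknown subspace of dimension $d\ge1$ and $\|u\|_\infty\le C_0$ for a known $C_0$. Suppose the training policies are given exactly. For $n\ge2$, there is a learner with*

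$$E[\mathrm{Gap}]\le C\,\frac{d^{3/2}\log^4n}{n}+\frac{2d}{m+1},$$

*where $C$ depends only on $\gamma$ and $C_0$.*

This learner applies Algorithm 2 to an estimated tangent space. Its first stage searches over a set of size exponential in $d$.

## 5 Lower bounds

**Theorem 5.** *Let $k\ge2$, $m,n\ge1$, $w\in[0,1]$, and $\gamma\in[0,1)$. For every learner, there are finite dynamics and a task distribution with $w_k\le w$ such that*

$$E[\mathrm{Gap}]\ge E[J_c(\hat\pi)-b]\ge\frac1{96}\min\Big\{1,\frac kn+\frac km+w\Big\}.$$

*This holds with optimal deterministic experts, hard constraints, and fully revealed training tasks. For $w=0$, the distribution has rank at most $k$.*

Hence Theorem 3(i) is optimal up to a constant factor. For fixed $k$ and exact data, Theorem 3(ii) is optimal up to logarithms. The next result shows that the usual approaches cannot give these rates.

**Proposition 2.** *For every $n\ge1$, the following hold even if the task distribution is known.*

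*(i) There is a distribution on two tasks for which every learner has $E\|\mu^{\hat\pi}-\mu\|_1\ge0.2/\sqrt n$. Every learner whose output lies in the convex hull of the two experts also has $E[\mathrm{Gap}]\ge0.2/\sqrt n$.*

*(ii) There is a distribution on fewer than $32n$ tasks for which every learner has $E[\mathrm{Gap}]\ge0.4/\sqrt n$.*

Part (i) applies to selecting the most likely expert, and to sampling or averaging experts under the posterior. Part (ii) shows that the rank cannot be replaced by the logarithm of the number of tasks.

## 6 Conclusion and future works

With finite known dynamics and exact training data of rank $k$, reaching a small expected reward loss and constraint violation $\epsilon$ takes $\Theta(k/\epsilon)$ training tasks and $\Theta(k/\epsilon)$ new demonstrations. No features and no closeness between tasks are needed.

The results have several limitations. The constants are large, and we report no experiments. The finite-data bound needs abundant training demonstrations. The algorithm outputs a policy and does not identify the reward and cost separately. We also do not know the optimal dependence on $k$ in the terms containing $\Delta$ and $w_k$.

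## A Appendix

### A.1 Notions and cited results

For $f\in\mathbb R^{\mathcal Z}$, let $V_f^*$ be the normalized optimal value function and let $y_f=(f,V_f^*,\|f\|_\infty)$. Then $y_f\in K$ and $g_\mu(y_f)=g_\mu(f)\le2\|f\|_\infty$.

Every $y=(f,V,R)\in K$ has $R\ge\|f\|_\infty$. It also has $\langle V,P_0\rangle\ge h(f)$, because $g_{\mu'}(y)\ge0$ for all $\mu'\in\mathcal M$. Hence $g_\mu(y)\ge g_\mu(f)$.

The cone $\mathcal C$ is finitely generated, hence closed, and its elements are nonnegative on $K$. By Farkas' lemma, it contains the product of any two linear forms that are nonnegative on $K$. The first condition in (4) says that $\mathrm{tr}(Q'Y)\ge0$ for all $Q'\in\mathcal C$.

Besides semidefinite duality under strict feasibility, we use three results.

**(F1)** (Sion, 1958). Let $F$ be continuous, convex in $x$ on a convex set, and concave in $p$ on a compact convex set. Then $\inf_x\sup_pF=\sup_p\inf_xF$.

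**(F2)** (The little Grothendieck inequality, in the form dual to the $\pi/2$ theorem of Nesterov, 1998). Let $N$ be a positive semidefinite form with $N(f)\le\|f\|_\infty^2$ for all $f$. Then there is a probability vector $q$ with $N(f)\le\frac\pi2\sum_zq(z)f(z)^2$ for all $f$.

**(F3)** (Birgé, 2006). Let $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Given $M$ candidate distributions and $n'$ independent samples from any $p$, one can select a candidate $\tilde p$ with

$$E[\mathsf h^2(\tilde p,p)]\le C\Big(\min_{q\text{ a candidate}}\mathsf h^2(q,p)+\frac{1+\log M}{n'}\Big),$$

where $C$ is absolute.

### A.2 Proof of Proposition 1

The inequality follows from Hölder's inequality and $J_c(\pi)\le b$. For equality, take $r=c=\mathrm{sign}(E[\mu^{\hat\pi}]-\mu)$ and $b=J_c(\pi)$. Every feasible policy has reward at most $b$, so $\pi$ is optimal. Moreover $E[J_c(\hat\pi)]-b=\mathrm{Gap}$. ∎

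### A.3 Proof of Lemma 1

Write $A_t=A_y(s_t,a_t)$. Let $E_t$ denote expectation given the history through $(s_t,a_t)$ and the event $\tau\ge t$. Telescoping gives

$$U_t\triangleq E_t\Big[\sum_{t'=t}^\tau A_{t'}\Big]=\sum_{t'\ge t}\gamma^{t'-t}E_t[A_{t'}]=V(s_t)-E_t[f(s_\tau,a_\tau)].$$

Hence $2R-U_t=(R-V(s_t))+E_t[R+f(s_\tau,a_\tau)]$ is a nonnegative combination of forms in $\Phi$.

We have $G_y^2=2\sum_{t\le\tau}A_t\sum_{t'=t}^\tau A_{t'}-\sum_{t\le\tau}A_t^2$ and $g_\mu(y)=E\sum_{t\le\tau}A_t$. Therefore

$$4Rg_\mu(y)-E[G_y^2]=E\sum_{t\le\tau}\big[2A_t(2R-U_t)+A_t^2\big].$$

The right side is a convergent nonnegative combination of elements of the closed cone $\mathcal C$. ∎

### A.4 Proof of Lemma 2

Here $\eta=2^{-j}$ with $2^j\le n$. Let $\iota=1$ in the robust mode and $\iota=0$ in the exact mode.

**Step 1: reduction to a fixed adversary.** Let $\mathcal Q=\{Q'\succeq0:W-Q'\in\mathcal C\}$. This set is closed and convex. It is bounded because $0\le Q'\le W$ on $K$, and $K$ has the interior point $(0,\frac12\mathbf 1,1)$.

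For each coordinate $y_i$ of $y$, we have $\eta y_i^2\in\mathcal Q$, since

$$W-\eta y_i^2=Rg_{\tilde\mu}(y)+\eta(R-y_i)(R+y_i)\in\mathcal C.\tag{6}$$

Averaging over $i$ shows that $\mathcal Q$ contains a positive definite form.

Consider triples $(T,Y,Q)$ satisfying (2) and (3). They form a convex set. For $Q'\in\mathcal Q$ and a probability vector $p$ on $\mathcal Z$, let

$$F=\mathrm{tr}(Q'Y)+\iota\sum_zp(z)\Big(\sum_{z'}|T_1(z,z')|\Big)^2.$$

Steps 2–4 construct, for each fixed $(Q',p)$, a triple with $F\le7kB$. By (F1), there is then a single triple $(T,Y_0,Q)$ with

$$\max_{Q'\in\mathcal Q}\mathrm{tr}(Q'Y_0)+\iota\|T_1\|_{\infty\to\infty}^2<\kappa.$$

This gives (5) in the robust mode.

The maximum is a semidefinite program in the nonnegative coefficients of $W-Q'$. It is strictly feasible: take a positive definite element of $\mathcal Q$ and slightly increase all coefficients. Its value therefore equals the attained dual value

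$$\min\{\mathrm{tr}(WY):\ Y\succeq Y_0,\ \phi^\top Y\phi'\ge0\ \ \forall\phi,\phi'\in\Phi\}.$$

Replacing $Y_0$ by a minimizer preserves (3) and gives (4).

**Step 2: two Euclidean norms.** Fix $(Q',p)$ and let $N_0(f)=\min_{\Pi y=f}Q'(y)$. Since $Q'\succeq0$, there is a linear map $\Lambda$ with $\Pi\Lambda f=f$ and $Q'(\Lambda f)=N_0(f)$. Moreover,

$$N_0(f)\le W(y_f)\le3\|f\|_\infty^2.$$

By (F2), $N_0(f)\le5\sum_zq(z)f(z)^2$ for a probability vector $q$. Let $\rho$ be the average of $p$, $q$, and the uniform distribution. Define

$$\langle f,f'\rangle_\rho=\sum_z\rho(z)f(z)f'(z),\qquad N(f)=N_0(f)+\eta\|f\|_\rho^2.$$

Then $\eta\|f\|_\rho^2\le N(f)\le16\|f\|_\rho^2$.

Set $Q(y)=\frac12\big(Q'(y)+\eta\|\Pi y\|_\rho^2\big)$. By (6) and convexity, $Q\in\mathcal Q$. Also

$$N(\Pi y)\le2Q(y).\tag{7}$$

**Step 3: the robust mode.** Diagonalize $N$ with respect to $\langle\cdot,\cdot\rangle_\rho$. For $b=0,\dots,j+4$, let $\sigma_b=2^b\eta$, and let $E_b$ be the span of the eigenvectors with eigenvalue in $[\sigma_b,2\sigma_b)$. There are at most $B$ such spaces. They are orthogonal for both forms, and they sum to $\mathbb R^{\mathcal Z}$.

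Let $F_b$ be the orthogonal projection onto $E_b$ of the space $\{\ell/\rho:\ell\in L\}$, so $\dim F_b\le k$. Choose a $\rho$-orthonormal basis $(v_i)$ of $\bigoplus_bF_b$ with $v_i\in F_{b(i)}$. It has at most $kB$ elements. Define

$$T_1f=\sum_i\langle f,v_i\rangle_\rho v_i,\qquad T=\Lambda T_1,\qquad Y=2\sum_i\frac{(\Lambda v_i)(\Lambda v_i)^\top}{\sigma_{b(i)}}.$$

The map $T_1$ is a $\rho$-orthogonal projection whose range contains every $\ell/\rho$. Hence $\langle T_1f,\ell\rangle=\langle T_1f,\ell/\rho\rangle_\rho=\langle f,\ell\rangle$, which is (2).

Let $f_b$ be the component of $f$ in $E_b$. Bessel's inequality gives

$$\sum_i\sigma_{b(i)}\langle f,v_i\rangle_\rho^2\le\sum_b\sigma_b\|f_b\|_\rho^2\le N(f).$$

By Cauchy–Schwarz and (7), all $\xi,y\in\mathcal Y$ satisfy

$$(\xi^\top T\Pi y)^2\le N(\Pi y)\sum_i\frac{(\xi^\top\Lambda v_i)^2}{\sigma_{b(i)}}\le Q(y)\,\xi^\top Y\xi.$$

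Since $Y,Q\succeq0$, this is the matrix inequality in (3).

It remains to bound $F$. First,

$$\mathrm{tr}(Q'Y)=2\sum_i\frac{N_0(v_i)}{\sigma_{b(i)}}\le4kB.$$

Second, $T_1(z,z')=\rho(z')\sum_iv_i(z)v_i(z')$. Jensen's inequality and orthonormality give

$$\Big(\sum_{z'}|T_1(z,z')|\Big)^2\le\sum_iv_i(z)^2.$$

Since $p\le3\rho$, the $p$-average of the right side is at most $3kB$. Thus $F\le7kB$.

**Step 4: the exact mode.** Let $(v_i)_{i\le k}$ be an $N$-orthonormal basis of $N^{-1}L$, and let $T_1$ be the $N$-orthogonal projection onto this space. Take $T=\Lambda T_1$ and $Y=2\sum_i(\Lambda v_i)(\Lambda v_i)^\top$.

The $N$-inner product of $f$ and $N^{-1}\ell$ is $\langle f,\ell\rangle$, so (2) holds. Bessel's inequality, Cauchy–Schwarz, and (7) give (3) as above. Finally, $F=2\sum_iN_0(v_i)\le2k$. ∎

### A.5 Proof of Theorem 1

Let $\beta=2\sqrt\kappa\,\Delta$. Fix an iteration $j$ and condition on the earlier ones. Write $\tilde\mu=\mu_j$, $e=e(\tilde\mu)$, and $\eta=2^{-j}$.

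**The pilot.** For $y\in K$, homogeneity and Appendix A.1 give

$$|g_{\tilde\mu}(y)-g_\mu(y)|=|\langle f,\tilde\mu-\mu\rangle|\le\tfrac12g_\mu(y)+eR.$$

Hence, on $K$,

$$g_\mu\le2g_{\tilde\mu}+2eR,\qquad g_{\tilde\mu}\le\tfrac32g_\mu+eR.\tag{8}$$

Let $t=1+e/\eta$. By (8), the linear form $2t(g_{\tilde\mu}+\eta R)-g_\mu$ is nonnegative on $K$. Multiplying it by $4R$ and adding the form in Lemma 1 gives

$$8tW-E[G_y^2]\in\mathcal C.\tag{9}$$

**The bias.** Define $\xi\in\mathcal Y$ by $\xi^\top y=\frac1{n_j}\sum_\zeta X_\zeta(y)-\langle f,\mu\rangle$. It has mean zero by (1), and

$$\nu_j-\mu=(T_1^\top-I)\mu+T^\top\xi.\tag{10}$$

Let $\ell\in L$ be nearest to $\mu$. By (2), the first term equals $(T_1^\top-I)(\mu-\ell)$. It vanishes if $\Delta=0$. In the robust mode, (5) bounds its $\ell_1$ norm by $(\sqrt\kappa+1)\Delta\le\beta$.

**The noise.** Let $\Xi=\xi^\top Y\xi$. For all $y$ we have $E[(\xi^\top y)^2]\le E[G_y^2]/n_j$. Using $Y\succeq0$, then (9) and (4), we obtain

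$$E[\Xi]\le\frac{8t\,\mathrm{tr}(WY)}{n_j}\le\frac{e+\eta}{64}.\tag{11}$$

For $\|f\|_\infty\le1$, condition (3) gives

$$(\xi^\top Tf)^2\le\Xi\,Q(y_f)\le\Xi\,W(y_f).\tag{12}$$

By (8), $W(y_f)\le\frac32g_\mu(f)+e+\eta$. The inequality $\sqrt{ab}\le a/16+4b$ then yields

$$|\xi^\top Tf|\le\tfrac12g_\mu(f)+\frac{e+\eta}{16}+4\Xi.$$

Together with (10) and (11), this shows

$$E[e(\nu_j)]\le\beta+\frac{e+\eta}{8}.\tag{13}$$

**The rounding.** By (F1),

$$\|\mu_{j+1}-\nu_j\|_1=\max_{\|f\|_\infty\le1}\big(\langle f,\nu_j\rangle-h(f)\big)=\max_{\|f\|_\infty\le1}\big(\langle f,\nu_j-\mu\rangle-g_\mu(f)\big)\le e(\nu_j).\tag{14}$$

The function $e(\cdot)$ is 1-Lipschitz in $\ell_1$, so $e(\mu_{j+1})\le2e(\nu_j)$. Removing the conditioning gives

$$E[e(\mu_{j+1})]\le2\beta+\tfrac14\big(E[e(\mu_j)]+2^{-j}\big).$$

Since $e(\mu_0)\le2$, induction gives $E[e(\mu_j)]\le2^{1-j}+3\beta$. ∎

### A.6 Proof of Theorem 2

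If $J=0$, then $n<512\kappa$, so $\varepsilon>2$ and both claims hold. Otherwise, maximality of $J$ gives $2^{-J}\le1024\kappa/n$, and hence $2^{-J}+3\beta\le\varepsilon$.

Consider the last iteration. By Theorem 1, $E[e+\eta]\le6\cdot2^{-J}+3\beta$. The noise in (10) has conditional mean zero, so (13) and (14) give

$$\|E[\mu_J]-\mu\|_1\le\beta+E[e(\nu_{J-1})]\le2\beta+\frac{6\cdot2^{-J}+3\beta}{8}\le\varepsilon.$$

For the realized error, we must add $E\|T^\top\xi\|_1$. Since $W(y_f)\le3$ for $\|f\|_\infty\le1$, inequalities (12) and (11) bound this term by $\sqrt{3E[\Xi]}\le\sqrt\varepsilon$. ∎

### A.7 Proof of Lemma 3

Each round multiplies $|U|$ by at most $7/8$. There are therefore at most $\min\{m,1+8\log m\}$ rounds, which bounds $|I|$.

Fix a minimizer $L^*$. Let $\ell_i\in L^*$ be nearest to $x_i$, and let $\delta_i=\|x_i-\ell_i\|_1$. Order these numbers as $\delta_{(1)}\ge\dots\ge\delta_{(m)}$.

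Consider a round with $|U|=s$. Let $U'\subseteq U$ contain the $\lceil s/2\rceil$ indices with smallest $\delta_i$. Each has $\delta_i\le\bar\delta\triangleq\delta_{(\lfloor s/2\rfloor+1)}$.

Let $q=8k$ and draw $i_0,\dots,i_q$ independently and uniformly from $U$. Form the matrix whose rows are the $\ell_{i_a}$ with $i_a\in U'$, and let $H$ be the orthogonal projection onto its column space. Since $\mathrm{tr}\,H\le k$, at most $2k$ rows have $H_{aa}>1/2$. Any other row satisfies

$$\ell_{i_a}=\sum_{a'\ne a}\alpha_{a'}\ell_{i_{a'}},\qquad\alpha_{a'}=\frac{H_{aa'}}{1-H_{aa}},\qquad\|\alpha\|_2^2=\frac{H_{aa}}{1-H_{aa}}\le1.$$

By exchangeability, $i_0$ gives such a row with probability at least $\frac12-\frac{2k}{q+1}\ge\frac14$. In that event, $x_{i_0}$ is within $(1+\sqrt q)\bar\delta$ of $\mathrm{span}\{x_{i_1},\dots,x_{i_q}\}$.

Thus the fraction of $U$ within this distance of the span of a random batch has mean at least $1/4$. It is at least $1/8$ with probability at least $1/7$. All batches of a round fail to reach $1/8$ with probability at most $(6/7)^{14\log m}\le m^{-2}$.

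So with probability at least $1-1/m$, in every round each deleted vector is within $(1+\sqrt q)\bar\delta$ of $L$. Label the deleted vectors $m,m-1,\dots,1$ in order of deletion. A vector deleted when $|U|=s$ has a label $s'\le s$. Therefore

$$\sum_i\mathrm{dist}(x_i,L)\le(1+\sqrt q)\sum_{s'=1}^m\delta_{(\lfloor s'/2\rfloor+1)}\le2(1+\sqrt{8k})\sum_i\delta_i\le8\sqrt k\sum_i\delta_i.\qquad∎$$

### A.8 Proof of Theorem 3

(i) Among $m+1$ vectors, those that lie outside the span of the others are linearly independent. Here there are at most $k$ of them. By exchangeability, $\mathbb P(\mu\notin L)\le k/(m+1)$. We apply Theorem 2 when $\mu\in L$ and use $\mathrm{Gap}\le2$ otherwise.

(ii) We use sample compression (Littlestone & Warmuth, 1986). Let

$$\bar k=8k(1+8\log m),\qquad\bar\kappa=8\bar k(\lfloor\log_2n\rfloor+5),\qquad\bar w=w_k+\sqrt{|\mathcal Z|/D},$$

and let $\varphi(x,L)=\min\{1,3\sqrt{\bar\kappa}\,\mathrm{dist}(x,L)\}$. Theorem 2 and $\mathrm{Gap}\le2$ give

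$$\mathrm{Gap}\le1024\bar\kappa/n+2\varphi(\mu,L).\tag{15}$$

For a fixed index set $I'$, let $L_{I'}$ be the span of its vectors. Let $p_{I'}=E_x[\varphi(x,L_{I'})]$, where $x$ is an independent copy of $x_1$.

A variable $\varphi\in[0,1]$ with mean $p$ satisfies $E[\exp(-\varphi)]\le\exp(-p/2)$. Conditioning on the vectors indexed by $I'$ therefore gives

$$E\exp\Big(\sum_{i\notin I'}\big(p_{I'}/2-\varphi(x_i,L_{I'})\big)\Big)\le1.$$

There are at most $(m+1)^{\bar k}$ sets with $|I'|\le\bar k$. By Jensen's inequality, the expected maximum of the exponent over these sets is at most $\bar k\log(m+1)$. For the set $I$ returned by Algorithm 1, it follows that

$$\frac m2E[p_I]\le E\sum_i\varphi(x_i,L)+\bar k\log(m+1)+\frac{\bar k}2.$$

The expected minimum in Lemma 3 is at most $m\bar w$. Hence $E\sum_i\varphi(x_i,L)\le24m\sqrt{k\bar\kappa}\,\bar w+1$.

Finally, coupling $x$ with the new task gives $E[\varphi(\mu,L)]\le E[p_I]+3\sqrt{\bar\kappa}\,\bar w$. Substituting these bounds into (15) proves the claim. ∎

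### A.9 Proof of Theorem 4

In this proof, constants $C$ depend only on $\gamma$ and $C_0$.

**Meta-training.** Let $\mathcal N=\{\gamma PV-V:V\in\mathbb R^{\mathcal S}\}\subseteq\mathbb R^{\mathcal Z}$. By its definition, $\pi_u$ depends only on $u$ modulo $\mathcal N$, and $\log\pi_u-u\in\mathcal N$. So the learner can form

$$\mathcal H=\mathcal N+\mathrm{span}\{\log\pi_1,\dots,\log\pi_m\}=\mathcal N+\mathrm{span}\{u_1,\dots,u_m\},$$

and $\dim(\mathcal H/\mathcal N)\le d$.

As in Theorem 3(i), the new $u$ lies outside $\mathcal H$ with probability at most $d/(m+1)$. This event contributes at most $2d/(m+1)$. From now on, we condition on the tasks and assume $u\in\mathcal H$.

**First stage.** The soft Bellman operator is a $\gamma$-contraction, so

$$\|\log\pi_u-\log\pi_{u'}\|_\infty\le\frac{2\|u-u'\|}{1-\gamma},$$

where $\|\cdot\|$ is the quotient sup norm on $\mathcal H/\mathcal N$. The ball of radius $C_0$ in this norm contains a $1/n$-net with at most $(1+2C_0n)^d$ points.

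Let $p$ be the law of the expert's stopped trajectory. For the nearest net point, the corresponding law has Kullback–Leibler divergence, and hence $\mathsf h^2$, at most $C/n$ from $p$. Apply (F3) to $\lfloor n/2\rfloor$ demonstrations. We obtain a policy $\tilde\pi$ from the net whose stopped law $\tilde p$ satisfies

$$E[\mathsf h^2(\tilde p,p)]\le Cd\log n/n.\tag{16}$$

The function $\psi=\log\pi_u-\log\tilde\pi$ belongs to $\mathcal H$, and $\|\psi\|_\infty\le C$.

**The tangent space.** For $v\in\mathcal H$, let $V_v(s)=E_{\tilde\pi}[\sum_t\gamma^tv(s_t,a_t)\mid s_0=s]$ and

$$\ell_v(z)=E_{\tilde\pi}\Big[\mathbf 1\{(s_\tau,a_\tau)=z\}\sum_{t\le\tau}(v+\gamma PV_v-V_v)(s_t,a_t)\Big].$$

If $v=\gamma PV-V$, then $V_v=-V$ and $\ell_v=0$. Hence $L=\mathrm{span}(\{\mu^{\tilde\pi}\}\cup\{\ell_v:v\in\mathcal H\})$ has dimension at most $d+1$. The learner runs the robust mode with this $L$ on the remaining demonstrations.

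**The distance to the tangent space.** Let $\Gamma=\sum_{t\le\tau}\psi(s_t,a_t)=\log(p/\tilde p)$. Let $a(s)\in[0,C]$ be the Kullback–Leibler divergence $\mathrm{KL}(\tilde\pi(\cdot|s)\,\|\,\pi_u(\cdot|s))$. Then

$$-V_\psi(s)=\sum_t\gamma^tE_{\tilde\pi}[a(s_t)\mid s_0=s]\ge0,\qquad \mathcal K\triangleq E_{\tilde\pi}[e^\Gamma-1-\Gamma]=\sum_t\gamma^tE_{\tilde\pi}[a(s_t)].$$

Since $\mu(z)=E_{\tilde\pi}[\mathbf 1\{(s_\tau,a_\tau)=z\}e^\Gamma]$, we have

$$\Delta\le\|\mu-\mu^{\tilde\pi}-\ell_\psi\|_1\le\mathcal K+2\sum_t\gamma^tE_{\tilde\pi}|V_\psi(s_t)|=\mathcal K+2\sum_t(t+1)\gamma^tE_{\tilde\pi}[a(s_t)].$$

Choose an integer $t_0\le C\log n$ with $\sum_{t\ge t_0}(t+1)\gamma^t\le1/n$. Then $\Delta\le(1+2t_0)\mathcal K+C/n$.

To bound $\mathcal K$, note that $e^x-1-x\le C(1+|x|)(e^{x/2}-1)^2$ for all real $x$. Indeed, the ratio of the two sides is continuous and has finite limits at $0$ and $\pm\infty$.

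On the event $\tau<t_0$ we have $|\Gamma|\le Ct_0$, so this event contributes at most $C\log n\cdot\mathsf h^2(\tilde p,p)$ to $\mathcal K$. The event $\tau\ge t_0$ contributes at most

$$E_{\tilde\pi}\big[(e^\Gamma+|\Gamma|)\mathbf 1\{\tau\ge t_0\}\big]\le\gamma^{t_0}+C\sum_{t\ge t_0}(t+1)\gamma^t\le C/n.$$

With (16), we obtain $E[\Delta]\le Cd\log^3n/n$. Apply Theorem 2 conditionally on the first stage, and then average. This gives

$$\mathrm{Gap}\le C\Big(\frac{d\log n}n+\sqrt{d\log n}\,E[\Delta]\Big)\le\frac{Cd^{3/2}\log^4n}{n}.\qquad∎$$

### A.10 Proof of Theorem 5

We use the following dynamics. The initial state is a context $x$. An action $a\in\{\pm1\}$ leads to an absorbing state labelled $(x,a)$, in which all experts play $+1$.

A sign vector $\sigma$ defines a task in which the expert plays $\sigma_x$ at $x$. The cost is $1$ for playing $-\sigma_x$ at $x$ and at all later steps, and it is $0$ otherwise. We set $r=-c$ and $b=0$, so the expert is optimal. Any leftover initial probability goes to a cost-free context in which all experts play $+1$.

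Thus $J_c(\hat\pi)$ is the probability of a wrong first action. Suppose $\sigma$ is uniform and independent of the training data, and context $x$ has probability at most $1/(2n)$. With probability at least $1/2$, no demonstration starts at $x$, and the learner then errs there with probability $1/2$. Contexts of this kind with total probability $P^*$ therefore force

$$E[J_c(\hat\pi)]\ge P^*/4.\tag{17}$$

**The term $k/n$.** Take $k-1$ contexts, each of probability $\min\{\frac1{k-1},\frac1{2n}\}$, and a uniform $\sigma$. The expert's distribution is affine in $\sigma$, so the rank is at most $k$. By (17), the violation is at least $\min\{\frac14,\frac{k-1}{8n}\}$.

**The term $k/m$.** Take $2n$ equally likely contexts, and draw $\sigma^0,\dots,\sigma^{k-1}$ independently and uniformly. Give each of $\sigma^1,\dots,\sigma^{k-1}$ probability $q=\min\{\frac1{k-1},\frac1{2m}\}$, and give the rest to $\sigma^0$. The rank is at most $k$.

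With probability at least $(k-1)q/2$, the index of the new task did not occur in training. Its sign vector is then uniform and independent of the training data. By (17), the violation is at least $\min\{\frac18,\frac{k-1}{16m}\}$ on average over the draw. Some fixed draw attains this bound.

**The term $w$.** Take $2n$ contexts, each of probability $w/(2n)$, and a uniform $\sigma$. Every expert is at $\ell_1$ distance $w$ from the mean distribution, so $w_k\le w$. By (17), the violation is at least $w/4$.

These three bounds are at least $\frac1{32}\min\{1,t\}$ for $t=k/n$, $k/m$, and $w$ respectively. Their maximum is at least their average, which proves the theorem. ∎

### A.11 Proof of Proposition 2

We use the dynamics of Appendix A.10 with stochastic first actions. For a function $v$ of the context with $|v|\le1$, let $f_v$ equal $v(x)a$ on the pair $(x,a)$ and on the absorbing state labelled $(x,a)$. If a policy has mean first action $\theta(x)$, then $J_{f_v}=E_x[v(x)\theta(x)]$.

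(i) Take one context and two equally likely experts with $\theta=\pm\epsilon$, where $\epsilon=1/(2\sqrt n)$. The Kullback–Leibler divergence per demonstration is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac83\epsilon^2$. By Pinsker's inequality, the two data laws have total variation distance at most $1/\sqrt3$. Every learner therefore has

$$E\|\mu^{\hat\pi}-\mu\|_1\ge E|\hat\theta-\theta|\ge\epsilon(1-1/\sqrt3)\ge0.2/\sqrt n.$$

If the output lies in the convex hull of the experts, then $|\hat\theta|\le\epsilon$. So $\hat\theta-\theta$ has a fixed sign on each task, and the same bound holds for $E[\mathrm{Gap}]$.

(ii) Take $N$ equally likely contexts, where $N\in[8n,16n)$ is a power of two. Let $v_1,\dots,v_N$ be the rows of a Hadamard matrix. Draw $(i,\sigma)$ uniformly from $\{1,\dots,N\}\times\{\pm1\}$, and let the expert have $\theta=\sigma v_i/\sqrt n$. Its return under $f_{\sigma v_i}$ is $1/\sqrt n$.

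The learner's return is $\sigma\hat\theta_i$, where $\hat\theta_i=E_x[v_i(x)\hat\theta(x)]$. By Parseval's identity, $\sum_i\hat\theta_i^2\le1$.

Let $E_0$ denote expectation under uniformly random first actions, and let $R_{i\sigma}$ be the likelihood ratio of the $n$ demonstrations. Then $E_0[R_{i\sigma}^2]=(1+1/n)^n\le e$. By Cauchy–Schwarz, the learner's average return is

$$\frac1{2N}E_0\sum_{i,\sigma}R_{i\sigma}\,\sigma\hat\theta_i\le\frac{\sqrt{2Ne}\,\sqrt2}{2N}=\sqrt{\frac eN}\le\frac{0.6}{\sqrt n}.$$

Hence $E[\mathrm{Gap}]\ge0.4/\sqrt n$. ∎
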